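# A SHORT PROOF OF THE STATIONARITY THEOREM FOR DIRECT MULTISEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct multisearch (DMS) is a class of derivative-free methods for multiobjective optimization due to Custódio, Madeira, Vaz, and Vicente. Their main theorem concerns a feasible limit of unsuccessful iterates with vanishing step sizes. Such a limit is Pareto-Clarke critical if the objectives are Lipschitz continuous near it, the hypertangent cone there is nonempty, and the refining directions are dense in the Clarke tangent cone.

We derive this theorem, under the same hypotheses, from a single inequality. The inequality is proved by translating a failed poll step a short way into the feasible region. No relation between the two cones is needed, nor any continuity property of the generalized derivative.

We also prove that such a limit exists when the level set is compact, the objectives are bounded on it, and points leave the list only in favor of points that dominate them. Under sufficient decrease nothing has to be added to the original setting. For integer lattices we also assume bounded search anchors, bounded step sizes, or an integer update factor. An example shows that the lattice statement is false without some such proviso.

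**Key words.** Multiobjective optimization, derivative-free optimization, direct-search methods, Pareto dominance, generalized directional derivatives.

**AMS subject classifications.** 90C29, 90C30, 90C56.

## 1. Introduction.

Direct-search methods approach stationarity through their failures: a short step that brings no improvement gives a lower bound on a difference quotient. Custódio, Madeira, Vaz, and Vicente [9] carried this principle over to multiobjective optimization (MOO) with *direct multisearch* (DMS). Their main result [9, Theorems 4.8 and 4.9] gives conditions under which a limit of unsuccessful iterates is Pareto-Clarke critical.

The obstacle in proving it comes from the constraints. The generalized derivative along a vector $v$ is formed from pairs of feasible points whose difference is an exact multiple of $v$. Poll directions only approximate $v$, and correcting the direction may destroy feasibility.

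The proof in [9] follows the single objective analysis of Audet and Dennis [3] and has two stages. The first treats hypertangent directions, for which the obstacle does not arise. The second reaches the other tangent directions through two outside results:

- Rockafellar's theorem that a nonempty hypertangent cone is the interior of the Clarke tangent cone and is dense in it (see [12] and [7, Theorem 2.4.8]);
- the continuity of the generalized derivative up to the boundary of that cone [3, Proposition 3.9].

The later treatments known to us keep this plan. Silva and Custódio [13, Theorems 3.19 and 3.20] adapt both stages to a filter variant, and the variant studied in [10] inherits the result from [9]. The analyses of DMulti-MADS [6] and of adaptive direct search [4, 5] also go through hypertangent directions.

We replace both stages and both outside results by one estimate, Theorem 4.6. We correct the direction of the failed step and then translate both of its endpoints along one fixed hypertangent vector. The first endpoint is then feasible because the poll center is, and the second because the poll point is. This works for every $v\in\mathbb R^n$, so no property of the Clarke tangent cone is used. Theorems 4.8 and 4.9 of [9] follow immediately, with no added hypothesis.

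Translating a base point along a hypertangent vector is not our idea. It occurs in the proof of the continuity result in [3], where feasibility of the second endpoint rests on convexity of the cones. Our observation is that the poll point already supplies this feasibility.

Those two theorems take a convergent refining subsequence as given. Its existence is a separate statement [9, Theorem 4.2], which we prove in the Appendix by known ideas. In the lattice case that statement is false as printed (Example A.1), and we prove it under a proviso. We also state as an assumption a property of the list update that [9] uses within a proof.

Section 2 recalls the algorithm and Section 3 illustrates the translation. Section 4 contains the convergence analysis, and Section 5 some closing comments.

We end the Introduction with notation. The problem is
$$
\min\ F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t.}\quad x\in\Omega\subseteq\mathbb R^n,
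$$
with $m\ge1$ and $f_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Inequalities between vectors are componentwise, and $e=(1,\dots,1)^\top$. A point $x$ *dominates* $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. A set is *nondominated* if none of its points dominates another. The norm is Euclidean, and $B(x;r)$ is the open ball with center $x$ and radius $r$.

## 2. Direct multisearch for multiobjective optimization.

DMS maintains a finite nondominated list $L_k$ of distinct feasible points, each carrying its own step size. Acceptance is governed by a function $\bar\rho$. This is either zero or a *forcing function*, that is, a positive, continuous, nondecreasing function on $(0,+\infty)$ with $\bar\rho(t)/t\to0$ as $t\downarrow0$.

Given finitely many candidates $z$, each with a margin $\sigma(z)\ge0$, a *trial list* is built in three steps.

(a) Discard $z$ if it is infeasible or if
$$
F(y)\le F(z)+\sigma(z)e\quad\text{for some }y\in L_k. \tag{2.1}
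$$

(b) Add the remaining candidates to $L_k$ and delete all dominated points. Call the result $L_{filtered}$.

(c) Choose $L_{trial}$ with $L_k\cap L_{filtered}\subseteq L_{trial}\subseteq L_{filtered}$.

Condition (2.1) is the $\ell_\infty$-distance test of [9] written out. When $\bar\rho=0$, one may also keep a new candidate whose value ties that of a list point. Our proofs hold under either convention.

**Algorithm 2.1 (DMS [9]).**

**Initialization.** Take $x_0\in\Omega$ with $F(x_0)$ finite, $\alpha_0>0$, $0<\beta_1\le\beta_2<1$, and $\gamma\ge1$. Set $L_0=\{(x_0;\alpha_0)\}$.

**For** $k=0,1,2,\dots$

1. **Selection.** Pick $(x_k;\alpha_k)\in L_k$.
2. **Search.** Build $L_{trial}$ from a finite, possibly empty, set of candidates with margin $\bar\rho(\alpha_k)$. If $L_{trial}\ne L_k$, go to Step 4.
3. **Poll.** Pick a finite positive spanning set $D_k$ of nonzero vectors. Build $L_{trial}$ from the candidates $x_k+\alpha_kd$, $d\in D_k$, with margins $\bar\rho(\alpha_k\|d\|)$.
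4. **Update.** Set $L_{k+1}=L_{trial}$. If the list has changed, the iteration is *successful*, and the new points, together with $x_k$ if it remains, receive a step size in $[\alpha_k,\gamma\alpha_k]$. Otherwise it is *unsuccessful*, and $x_k$ receives a step size in $[\beta_1\alpha_k,\beta_2\alpha_k]$.

**Step lengths.** The following condition is in force throughout. It holds in every setting considered in [9]: it is automatic for a finite set of directions, and is imposed in Assumptions A.2 and A.5 there.

**Assumption 2.1.** *Along any subsequence, and for any choice of $d_k\in D_k$, one has $\alpha_k\|d_k\|\to0$ exactly when $\alpha_k\to0$.*

**Unsuccessful polling.** The stationarity proof uses only one further fact about the algorithm. It appears in the proof of [9, Theorem 4.8]; see also [13, Proposition 3.18].

**Lemma 2.1.** *If iteration $k$ is unsuccessful and $p$ is one of its feasible poll points, then*
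$$
f_j(p)\ \ge\ f_j(x_k)-\bar\rho(\|p-x_k\|)\quad\text{for some }j. \tag{2.2}
$$

*Proof.* Otherwise $F(p)+\sigma(p)e<F(x_k)$ in every component. A point $y\in L_k$ satisfying (2.1) with $z=p$ would then dominate $x_k$, which is impossible. So $p$ survives (a). It dominates $x_k$, which is therefore deleted in (b), and the iteration is successful. □

## 3. A worked example.

Let $\Omega=\{(a,b):b\ge a^2\}$, and let the objectives be Lipschitz continuous with constant $\nu$. Suppose that polling around $x=(0,0)$ fails at the feasible points $p=(t,t^2)$ for a sequence $t\downarrow0$. The directions of these steps tend to the tangent vector $v=(1,0)$. However, $x+tv$ is infeasible, so the pair $x$, $x+tv$ cannot be used to estimate a derivative along $v$.

Fix $s>0$ and lift this pair by $st$. The new points $(0,st)$ and $(t,st)$ differ by exactly $tv$. Once $t\le s$, both are feasible, and they lie within $st$ of $x$ and $p$ respectively. Their difference quotients thus differ from those of the failed step by at most $2\nu s$, and $s$ is arbitrary. The general proof is this computation with a hypertangent vector in place of $(0,1)$.

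## 4. Convergence analysis.

The next two assumptions serve only to produce a limit point. They are not used in Section 4.3.

**Assumption 4.1.** *The set $\Lambda=\{x\in\Omega: f_j(x)\le f_j(x_0)\text{ for some }j\}$ is compact, and $F$ is bounded on it.*

**Assumption 4.2.** *Every point of $L_k\setminus L_{k+1}$ is dominated by a point of $L_{k+1}$.*

The first is Assumption 4.1 of [9]. The second is taken for granted in the proof of [9, Theorem A.1]. It holds for both selection rules given there: taking $L_{trial}=L_{filtered}$, and keeping a single point until one that dominates it is found.

### 4.1. Refining subsequences and directions.

The notions in this subsection come from [2, 3].

**Definition 4.1.** *A subsequence $\{x_k\}_{k\in K}$ is refining if every iteration in $K$ is unsuccessful and $\lim_{k\in K}\alpha_k=0$.*

**Theorem 4.2.** *Let Assumptions 2.1, 4.1, and 4.2 hold. Suppose that $\bar\rho$ is a forcing function, or that $\bar\rho=0$ and the lattice Assumptions A.1 and A.2 hold. Then some refining subsequence converges to a point of $\Omega$.*

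The proof is in the Appendix.

**Definition 4.3.** *Let a refining subsequence $\{x_k\}_{k\in K}$ converge to $x_*$. A refining direction for $x_*$ is a limit of vectors $d_k/\|d_k\|$ along an infinite subset of $K$, where $d_k\in D_k$ and $x_k+\alpha_kd_k\in\Omega$.*

We write $R$ for the set of positive multiples of refining directions. Since refining directions have unit length, their density in a cone $T$ is understood up to scaling, as $T\subseteq\operatorname{cl}R$.

### 4.2. Tangent cones and generalized derivatives.

**Definition 4.4.** *Let $x\in\Omega$. The Clarke tangent cone $T^{Cl}_\Omega(x)$ consists of the vectors $v$ with the following property: whenever $y_k\to x$ in $\Omega$ and $t_k\downarrow0$, there are $w_k\to v$ with $y_k+t_kw_k\in\Omega$.*

*The hypertangent cone $T^H_\Omega(x)$ consists of the vectors $u$ for which some $\epsilon>0$ satisfies*
$$
y+tw\in\Omega\quad\text{whenever}\quad y\in\Omega\cap B(x;\epsilon),\ \ w\in B(u;\epsilon),\ \ 0<t<\epsilon.
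$$

For $F$ Lipschitz continuous near $x$, the Clarke-Jahn derivative [7, 11] of $f_j$ along $v\in\mathbb R^n$ is
$$
f_j^\circ(x;v)=\limsup_{\substack{y\to x,\ y\in\Omega\\ t\downarrow0,\ y+tv\in\Omega}}\frac{f_j(y+tv)-f_j(y)}{t}, \tag{4.1}
$$
with the convention $\sup\emptyset=-\infty$. In [9], formula (4.1) is applied to hypertangent vectors, and the derivative along $v\in T^{Cl}_\Omega(x)$ is computed as
$$
\lim_{u\to v,\ u\in T^H_\Omega(x)}f_j^\circ(x;u). \tag{4.2}
$$
The two expressions agree when the hypertangent cone is nonempty [3]. We do not use this fact, and prove criticality for each of them.

A function $f_j$ that is Lipschitz continuous near $x$ is *strictly differentiable* at $x$ if, for every $v$, the quotient in (4.1) tends to $\nabla f_j(x)^\top v$ as $y\to x$ in $\mathbb R^n$ and $t\downarrow0$. An equivalent wording, used in [9], is that its generalized gradient at $x$ is a singleton [7, Proposition 2.2.4].

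**Definition 4.5.** *Let $F$ be Lipschitz continuous near $x_*\in\Omega$. The point $x_*$ is Pareto-Clarke critical if $\max_jf_j^\circ(x_*;v)\ge0$ for all $v\in T^{Cl}_\Omega(x_*)$. For $F$ strictly differentiable at $x_*$, it is Pareto-Clarke-KKT critical if $\max_j\nabla f_j(x_*)^\top v\ge0$ for all such $v$.*

### 4.3. Convergence results.

All the stationarity results follow from one estimate.

**Theorem 4.6.** *Under Assumption 2.1, let a refining subsequence converge to $x_*\in\Omega$. Suppose that $F$ is Lipschitz continuous near $x_*$ and that $T^H_\Omega(x_*)\ne\emptyset$. Then there is a constant $C$ such that the derivatives (4.1) satisfy*
$$
\max_j f_j^\circ(x_*;v)\ \ge\ -C\,\|v-d\|\qquad\text{for all }v\in\mathbb R^n,\ d\in R. \tag{4.3}
$$

*Proof.* Take a hypertangent vector $u$ with its $\epsilon$, and put $h=u/\epsilon$. Definition 4.4 then reads
$$
B(y+th;\,t)\subseteq\Omega\qquad\text{for }y\in\Omega\cap B(x_*;\epsilon),\ \ 0<t<\epsilon^2. \tag{4.4}
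$$
Let $\nu$ be a Lipschitz constant for all the $f_j$ near $x_*$, and set $C=\nu(2\|h\|+1)$.

Given $d\in R$, let $p_k=x_k+\alpha_kd_k$ be the feasible poll points of Definition 4.3, and set $t_k=\|p_k-x_k\|/\|d\|$. Along the corresponding subsequence, $t_k\to0$ and $(p_k-x_k)/t_k\to d$.

Fix $s>\|v-d\|$, so that $\|x_k+t_kv-p_k\|<st_k$ for large $k$. For these $k$, the translated point $y_k=x_k+st_kh$ satisfies
$$
y_k\in B(x_k+st_kh;\,st_k),\qquad y_k+t_kv\in B(p_k+st_kh;\,st_k).
$$
By (4.4), applied at $x_k$ and at $p_k$, both $y_k$ and $y_k+t_kv$ are feasible for large $k$. They lie within $st_k\|h\|$ of $x_k$ and within $st_k(\|h\|+1)$ of $p_k$, respectively. Lipschitz continuity and Lemma 2.1 therefore give
$$
\max_j\frac{f_j(y_k+t_kv)-f_j(y_k)}{t_k}\ \ge\ \max_j\frac{f_j(p_k)-f_j(x_k)}{t_k}-Cs\ \ge\ -\frac{\bar\rho(t_k\|d\|)}{t_k}-Cs.
$$
The right-hand side tends to $-Cs$. Since $y_k\to x_*$ and an upper limit commutes with a finite maximum, $\max_jf_j^\circ(x_*;v)\ge-Cs$. Now let $s\downarrow\|v-d\|$. □

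The main theorem of [9] is the case in which $\|v-d\|$ can be made arbitrarily small.

**Theorem 4.7.** *Assume the hypotheses of Theorem 4.6.*

(i) *For every refining direction $d$ for $x_*$, there is a $j$ with $f_j^\circ(x_*;d)\ge0$.*

(ii) *If the refining directions for $x_*$ are dense in $T^{Cl}_\Omega(x_*)$, then $x_*$ is Pareto-Clarke critical. If $F$ is moreover strictly differentiable at $x_*$, then $x_*$ is Pareto-Clarke-KKT critical.*

*Proof.* For (i), take $v=d$ in (4.3).

For (ii), inequality (4.3) gives $\max_jf_j^\circ(x_*;v)\ge-C\operatorname{dist}(v,R)$, and this distance vanishes on $T^{Cl}_\Omega(x_*)$. The bound is continuous in $v$, so it also holds for the limits (4.2). Under strict differentiability, (4.1) gives $\nabla f_j(x_*)^\top v\ge f_j^\circ(x_*;v)$, which yields the last assertion. □

Part (ii) is [9, Theorem 4.9]. Part (i) contains [9, Theorem 4.8], which requires $d$ itself to be hypertangent; here it suffices that some hypertangent vector exists. The case $m=1$ gives [9, Corollary 4.10]. The result on ideal points [9, Corollary 4.11] is recovered as follows.

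**Corollary 4.8.** *Assume the hypotheses of Theorem 4.6. Suppose that $L_{trial}=L_{filtered}$ at every iteration, and that $L_k$ is a singleton for all large $k$ in the refining subsequence. Then (4.3) holds for each $f_j$ separately. In particular, $f_j^\circ(x_*;v)\ge0$ for all $j$ and all $v\in\operatorname{cl}R$.*

*Proof.* At these iterations $L_{filtered}=\{x_k\}$. A feasible poll point is thus either discarded by (2.1) with $y=x_k$, or deleted in (b) and hence, by transitivity, dominated by $x_k$. In both cases (2.2) holds for every $j$, so the maxima can be dropped from the proof of Theorem 4.6. □

## 5. Conclusions.

The stationarity theorem for DMS needs three ingredients: the inequality (2.2) at a failed poll, a Lipschitz constant, and one hypertangent vector. The Clarke tangent cone enters only through the statement.

Inequality (4.3) also applies without density. Under the hypotheses of Theorem 4.6, if every unit tangent vector lies within $\eta$ of a refining direction, then $\max_jf_j^\circ(x_*;v)\ge-C\eta$ for all unit tangent vectors $v$. As in [9], density of the refining directions is a hypothesis, and we do not address how to enforce it.

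## Appendix A. Existence of a refining subsequence.

The arguments here are adaptations of known ones. The lattice argument goes back to Torczon [14] and Audet and Dennis [2]. The one for sufficient decrease is the hypercube argument of [9], quantified in [8], with distances in place of volumes. The view that both strategies work by keeping accepted points apart is stressed in [4].

*Proof of Theorem 4.2.* By Assumption 4.2 and transitivity, a point that has left the list is dominated by a member of every later list. Since lists are nondominated, this has two consequences. First, no point returns to the list. Second, $x_0$ dominates no list point, so all list points lie in $\Lambda$. Also, a point can leave only when another enters. Hence each successful iteration $k$ brings in a point $z_k$ that has never been listed before.

Suppose that $\alpha_k\ge\epsilon>0$ at every unsuccessful iteration. By the update rule, all step sizes in all lists are then at least $a=\min\{\alpha_0,\beta_1\epsilon\}$. Sections A.1 and A.2 show that there are then only finitely many successful iterations. After the last one, the list points are fixed, and each iteration multiplies one of their finitely many step sizes by at most $\beta_2<1$. This contradicts the lower bound $a$.

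Unsuccessful iterations therefore occur with arbitrarily small step sizes. Compactness of $\Lambda\subseteq\Omega$ gives a refining subsequence converging in $\Omega$. □

### A.1. Globalization using integer lattices.

**Assumption A.1.** *There are a nonsingular matrix $G$ and a rational $\tau>1$ with the following properties. Step sizes are updated by integer powers of $\tau$. Each candidate at iteration $k$ has the form $x+\alpha_kGw$, where $w\in\mathbb Z^n$ and $x$, its anchor, was evaluated before iteration $k$. The anchor of a poll point is $x_k$.*

This follows from the lattice hypotheses of [9, Theorem A.1]. The next assumption is the added proviso.

**Assumption A.2.** *The anchors of the search points form a bounded set, or $\{\alpha_k\}$ is bounded, or $\tau$ is an integer.*

It holds, for instance, if there is no search step or if all searches are anchored in $\Lambda$.

*Finiteness of the number of successes when $\alpha_k\ge a$.* Let $A$ be the set of all list points and anchors. Each point of $A\setminus\{x_0\}$ was first evaluated as $x+\alpha_kGw$, with $x\in A$ evaluated earlier and $w\in\mathbb Z^n\setminus\{0\}$. The step sizes occurring in these representations have the form $\alpha_0\tau^r\ge a$ with $r\in\mathbb Z$.

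We claim that they are all integer multiples of one $\delta>0$. If $\tau$ is an integer, take the least number $\alpha_0\tau^r\ge a$. Otherwise they are bounded above, either by hypothesis or because $A$ is bounded and
$$
\alpha_k\le\|\alpha_kw\|\le\|G^{-1}\|\operatorname{diam}A.
$$
They then form a finite set of rational multiples of $\alpha_0$, and a common denominator gives $\delta$.

By induction, $A\subseteq x_0+\delta G\mathbb Z^n$. The $z_k$ are distinct points of this lattice in the bounded set $\Lambda$, so there are finitely many of them. □

The proviso cannot simply be omitted, because [9, Assumption A.4] allows any evaluated point as an anchor, including points far outside $\Lambda$. The following example is in the spirit of those of Audet [1].

**Example A.1.** Let $n=m=1$, $\Omega=\mathbb R$, $f(x)=x^2$, $x_0=3$, $\alpha_0=1$, $G=1$, $D_k=\{1,-1\}$, and $\bar\rho=0$. Multiply the step size by $\tau=3/2$ after each success. At iteration $k$, let the search evaluate the finite set
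$$
S_k=2^{-k}\mathbb Z\cap(1,\,1+3^{k+1}].
$$
Its best point is $1+2^{-k}$. Every search thus succeeds, with $x_{k+1}=1+2^{-k}$ and $\alpha_k=(3/2)^k$.

These searches respect the mesh. Clearly $S_0\subseteq x_0+\alpha_0\mathbb Z$. If $z=i/2^{k+1}\in S_{k+1}$, then
$$
z-i\alpha_{k+1}=\frac{i(1-3^{k+1})}{2^{k+1}}\in2^{-k}\mathbb Z.
$$
Adding a suitable integer multiple of $3^{k+1}=2^{k+1}\alpha_{k+1}$ brings this point into $S_k$. Hence $S_{k+1}\subseteq S_k+\alpha_{k+1}\mathbb Z$.

All hypotheses of [9, Theorems A.1 and 4.2] hold. Yet no iteration is unsuccessful, $\alpha_k\to+\infty$, and the iterates converge to the noncritical point $1$. Theorems 4.8 and 4.9 of [9] are unaffected, since they assume a refining subsequence.

### A.2. Globalization by imposing sufficient decrease.

*Finiteness of the number of successes when $\alpha_k\ge a$.* By Assumption 2.1, the lengths $\alpha_k\|d\|$, $d\in D_k$, are also bounded away from zero. Since $\bar\rho$ is positive and nondecreasing, all margins are at least some $\sigma_*>0$.

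Let $i<k$ be successful iterations. Some $y\in L_k$ equals or dominates $z_i$. Since $z_k$ was not discarded by (2.1), there is a $j$ with
$$
f_j(z_k)+\sigma_*<f_j(y)\le f_j(z_i).
$$
The vectors $F(z_k)$ are therefore more than $\sigma_*$ apart from one another. They lie in the bounded set $F(\Lambda)$, so there are finitely many of them. □

## REFERENCES

[1] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[2] C. Audet and J. E. Dennis Jr., *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2002), pp. 889–903.

[3] C. Audet and J. E. Dennis Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 17 (2006), pp. 188–217.

[4] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes, *Adaptive direct search for blackbox optimization*, arXiv:2507.23054, 2025.

[5] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes, *Adaptive direct search algorithms with relaxable and quantifiable constraints*, arXiv:2607.05183, 2026.

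[6] J. Bigeon, S. Le Digabel, and L. Salomon, *Handling of constraints in multiobjective blackbox optimization*, arXiv:2204.00904, 2022.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, 1983.

[8] A. L. Custódio, Y. Diouane, R. Garmanjani, and E. Riccietti, *Worst-case complexity bounds of directional direct-search methods for multiobjective optimization*, arXiv:1909.08099, 2019.

[9] A. L. Custódio, J. F. A. Madeira, A. I. F. Vaz, and L. N. Vicente, *Direct multisearch for multiobjective optimization*, SIAM J. Optim., 21 (2011), pp. 1109–1140.

[10] A. L. Custódio, M. Pozzi, and E. J. da Silva, *Exploring polynomial models in the search step of Direct Multisearch*, arXiv:2607.04902, 2026.

[11] J. Jahn, *Introduction to the Theory of Nonlinear Optimization*, Springer-Verlag, Berlin, 1996.

[12] R. T. Rockafellar, *Generalized directional derivatives and subgradients of nonconvex functions*, Canad. J. Math., 32 (1980), pp. 257–280.

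[13] E. J. Silva and A. L. Custódio, *An inexact restoration direct multisearch filter approach to multiobjective constrained derivative-free optimization*, arXiv:2401.08277, January 2024.

[14] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.
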